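# Two Logarithms or Three: The Sharp Anytime Radius of a Stochastic Blackwell Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite repeated game with random vector payoffs, a controller wants the distance from the average payoff to a convex target to stay below a radius $c_T$ at all large times. Such a radius is what non-rejection certifies in an anytime-valid test. We ask for the smallest one. For a semialgebraic approachable target we define a constant $\sigma$ from the one-stage game. If $\sigma=0$, a radius of order $T^{-1/2}$ is attainable. Otherwise the best radius lies between
$$
\sigma\sqrt{\frac{2\log\log\log T}{T}}\qquad\text{and}\qquad \sigma\sqrt{\frac{2\log\log T}{T}},
$$
and both ends occur, with these constants. The upper end is exact for every polytope and every passive test. For a disc, a second constant $\tau\le\sigma$ determines the sharp radius in every game with $\sigma>0$. In an explicit $4\times4$ game the sharp radius is $\sqrt{\log\log\log T/T}$. Choosing the experiments can therefore replace the law of the iterated logarithm by a law of the triple logarithm.

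## 1. Introduction

Blackwell's theorem says when a controller can steer the average $\bar r_T$ of vector payoffs to a convex set $S$ [4]. Zhao [17] couples this problem with testing by betting. His controlled experiment comes with a time-uniform certificate: under every adaptive null, with probability at least $1-\alpha$,
$$
D_T:=\operatorname{dist}(\bar r_T,S)=O\Big(\sqrt{\log(T/\alpha)/T}\Big)\quad\text{for all }T.
$$
Replacing the bettor by a martingale law of the iterated logarithm [8, 15] improves the asymptotic radius to $B\sqrt{2\log\log T/T}$, where $B$ bounds the residuals. For a passive stream with noise across the boundary of $S$, this order cannot be improved.

A controller, however, chooses which noise it is exposed to. What is the smallest anytime radius in a controlled experiment, and does it still contain an iterated logarithm?

The term $\log\log T$ is the logarithm of the number of independent attempts at a large deviation that Nature can make by time $T$. Normally she has one for each of about $\log T$ time scales. Under control, the direction in which noise is unavoidable may depend on the scale. If the target is curved, changing direction drags the average into its interior, and that loss takes a long time to become negligible. Nature may then be left with only about $\log\log T$ attempts.

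**Contributions.**

1. We identify a one-stage constant $\sigma$ and give a strategy attaining $(1+o(1))\sigma\sqrt{2\log\log T/T}$ when $\sigma>0$. When $\sigma=0$ no logarithm is needed (Theorem 3.3).
2. We prove that no controller beats $\sigma\sqrt{2\log\log\log T/T}$ (Theorem 4.2).
3. For polytopes in any dimension, and for passive tests, we prove an exact law of the iterated logarithm with constant $\sigma$ (Theorem 5.1).
4. For targets with a rounded boundary, the same strategy does better (Theorem 3.5). For a disc its radius is sharp in every game with $\sigma>0$ (Theorem 5.2).
5. We exhibit a $4\times4$ game whose sharp radius is $\sqrt{\log\log\log T/T}$ (Theorem 5.3).

## 2. The Game and Its Two Variances

### 2.1 Anytime radii

Let $A$ and $J$ be finite sets. For each $(a,j)\in A\times J$, let $P_{aj}$ be a law on $\mathbb R^d$ with bounded support. In round $t$ the controller and Nature simultaneously choose $a_t$ and $j_t$, possibly at random and using the past $\mathcal F_{t-1}$. They then observe $r_t\sim P_{a_tj_t}$. This is the controlled model of [17], with mixed actions as experiments and $J$ indexing the null class. The game is *passive* if $|A|=1$.

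The target $S$ is nonempty, compact, convex and semialgebraic, with support function $h$. Fix $B>0$ such that $|r-s|\le B$ for every possible payoff $r$ and every $s\in S$. Write
$$
X_t=\sum_{i\le t}r_i,\qquad q_w(r)=\langle w,r\rangle-h(w),\qquad
\operatorname{val}f=\min_{x\in\Delta(A)}\max_{j\in J}\mathbb E_{x,j}f(r).
$$
Then $|q_w|\le B|w|$. We assume Blackwell's condition: $\operatorname{val}q_w\le0$ for every $w$.

Put $L_1(t)=\log\max\{t,e\}$, $L_2=L_1\circ L_1$ and $L_3=L_1\circ L_2$. We call a sequence $(c_T)$

- *attainable* if the controller has a strategy with $\sup_{\text{Nature}}\mathbb P(\exists T\ge T_0:\ D_T>c_T)\to0$ as $T_0\to\infty$;
- *breakable* if Nature has a strategy under which, against every controller, almost surely $D_T>c_T$ infinitely often;
- *sharp* if $(1+\varepsilon)c_T$ is attainable and $(1-\varepsilon)c_T$ is breakable for every $\varepsilon\in(0,1)$.

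An attainable radius gives an anytime-valid test at any level $\alpha$: reject at the first $T\ge T_0(\alpha)$ with $D_T>c_T$. A breakable radius cannot be the non-rejection certificate of any test of level $\alpha<1$.

We use standard facts about semialgebraic sets [5]: quantifier elimination, semialgebraic selection and cell decomposition. We also use that a bounded semialgebraic function of $\delta>0$ is monotone near $0$ and has a Puiseux expansion there.

### 2.2 The penalized residual

Define
$$
g_w=q_w-|w|^2,\qquad
\nu(w)=\min\{v\ge0:\ \operatorname{val}(g_w^2+vg_w)\le0\}. \tag{1}
$$
For $w=\delta u$ with $|u|=1$, think of $\nu(w)$ as the effective variance that the controller must accept in direction $u$ if it tolerates an outward drift of $\delta$.

An action satisfying Blackwell's condition has $\mathbb Eg_w\le-|w|^2$. Hence $\nu(w)\le(B+|w|)^2$. The function $\nu$ is semialgebraic, because the first two moments of $g_w$ are polynomials in $w$ and $h(w)$. Select semialgebraically a mixed action $x(w)$ witnessing the minimum in (1). Against every $j$ it satisfies
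$$
\mathbb Eg_w\le0,\qquad \mathbb Eg_w^2\le-\nu(w)\,\mathbb Eg_w. \tag{2}
$$
This action is allowed to violate Blackwell's halfspace condition, by at most $|w|^2$.

Throughout, $u$ and $u'$ denote unit vectors. Define the *peak variance* and the *persistent variance* by
$$
\sigma^2=\lim_{\delta\downarrow0}\sup_u\nu(\delta u),\qquad
\tau^2=\lim_{R\to\infty}\lim_{K\to\infty}\lim_{\delta\downarrow0}F(\delta,K,R),
$$
where
$$
F(\delta,K,R)=\sup_{|u-u'|^2\le K\delta}\min\{\nu(\delta u),\ \nu(\delta u'/R)\}.
$$
The limits exist because the functions are bounded and semialgebraic, and $0\le\tau\le\sigma\le B$. The constant $\tau$ counts only noise that remains in nearly the same direction at widely separated scales.

**Lemma 2.1 (One step).** Let $|w|\le B$ and $\kappa\ge0$.

(a) Under $x(w)$, against every $j$, we have $\mathbb Ee^{\kappa g_w}\le e^{\kappa^2B^2|w|^2/2}$.

(b) If $\kappa\nu(w)e^{2\kappa B|w|}\le2$, then the bound in (a) improves to $\mathbb Ee^{\kappa g_w}\le1$. This condition holds whenever $\kappa\le1/(4B^2)$.

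(c) If $\nu(w)>v>0$ and $\kappa v e^{-2\kappa B|w|}\ge2$, then Nature has a mixed action with $\mathbb Ee^{\kappa g_w}\ge1$ against every $a$.

*Proof.* Part (a) is Hoeffding's lemma, since $\mathbb Eg_w\le0$ and $g_w$ ranges over an interval of length $2B|w|$. For the other parts use $|g_w|\le2B|w|$ and
$$
1+y+\tfrac12y^2e^{-|y|}\le e^y\le1+y+\tfrac12y^2e^{|y|}.
$$
The upper inequality and (2) give (b). Its last sentence follows from $\nu(w)\le4B^2$. In (c) we have $\operatorname{val}(g_w^2+vg_w)>0$, so the minimax theorem gives Nature a mixed action with $\mathbb E[g_w^2+vg_w]>0$ against every $a$. The lower inequality then yields $\mathbb Ee^{\kappa g_w}\ge1+(\kappa/v)\mathbb E[g_w^2+vg_w]\ge1$. ∎

## 3. From the Penalized Residual to an Anytime Radius

### 3.1 The strategy

Set $\beta_t=\frac12L_3(t)^{-1/2}$ if $\sigma>0$, and $\beta_t=\frac12$ if $\sigma=0$. Start with $Z_0=0$. In round $t$:

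1. let $u_t=Z_{t-1}/|Z_{t-1}|$, or a fixed unit vector if $Z_{t-1}=0$;
2. select $s_t\in S$ maximizing $\langle u_t,\cdot\rangle$;
3. play $x(w_t)$, where $w_t=(1-\beta_t)Z_{t-1}/(2t)$;
4. update $Z_t=Z_{t-1}+r_t-s_t$.

Put $\Phi_0=0$, $\Phi_t=|Z_t|^2/(4t)$ and $g_t=g_{w_t}(r_t)$. Since $X_t=Z_t+\sum_{i\le t}s_i$ and $S$ is convex,
$$
tD_t^2\le4\Phi_t,\qquad |w_t|\le B,\qquad t|w_t|^2\le(1-\beta_t)^2\Phi_{t-1}. \tag{3}
$$
Expanding $|Z_t|^2$ and using $\langle w_t,r_t-s_t\rangle=g_t+|w_t|^2$ gives
$$
\Phi_t\le\frac{t-1}t\Phi_{t-1}+\frac{g_t+|w_t|^2}{1-\beta_t}+\frac{B^2}{4t}
\le\Big(1-\frac{\beta_t}t\Big)\Phi_{t-1}+\frac{g_t}{1-\beta_t}+\frac{B^2}{4t}. \tag{4}
$$

In this section $n$ ranges over powers of two, and a *window* is an interval $(n,2n]$. All asymptotic estimates are uniform in Nature's strategy. Given $n$ and an integer $0\le m\le n$, set
$$
p_i=\prod_{l=i+1}^{2n}\Big(1-\frac{\beta_l}l\Big),\qquad b_i=\frac{p_i}{1-\beta_i},\qquad M_t=\sum_{i=m+1}^tb_ig_i.
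$$
Then $b_i\le1/(1-\beta_i)\le2$. Also $p_i\le(i/n)^{\beta_{2n}}$ for $1\le i\le n$.

Given $\kappa>0$, call round $i$ *exceptional* if $\kappa b_i\nu(w_i)e^{2\kappa b_iB|w_i|}>2$. This event is predictable. Let $V_t$ be the sum of $|w_i|^2$ over the exceptional rounds $i\in(m,t]$.

**Lemma 3.1 (One window).** For $t\in(n,2n]$,
$$
(1-\beta_n)\Phi_t\le p_m\Phi_m+M_t+\frac{B^2}{4\beta_{2n}}. \tag{5}
$$
Moreover, for every $x$,
$$
\mathbb P\big(\exists t\in(n,2n]:\ M_t\ge x,\ 2\kappa^2B^2V_t\le1\ \big|\ \mathcal F_m\big)\le e^{1-\kappa x}. \tag{6}
$$

*Proof.* Multiply (4) at time $i$ by $p_i$ and sum over $m<i\le t$. Since $p_i\beta_i/i=p_i-p_{i-1}$, we have $\sum_ip_i/i\le1/\beta_{2n}$. Also $p_t\ge1-\beta_n$. This proves (5).

Apply Lemma 2.1(a) in the exceptional rounds and Lemma 2.1(b) in the others. It shows that $\exp(\kappa M_t-2\kappa^2B^2V_t)$ is a supermartingale. Ville's inequality gives (6). ∎

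### 3.2 A radius for every target

Take $m=0$, $\kappa=1/(8B^2)$ and $x=16B^2L_2(n)$. No round is exceptional, and the right side of (6) is $O((\log n)^{-2})$. Summing over windows shows that, for a constant $C_0$, the event
$$
G_N=\{\Phi_t\le C_0L_2(t)\text{ for all }t\ge N\}
$$
satisfies $\mathbb P(G_N^c)=O(1/\log N)$. On $G_N$, (3) gives
$$
i|w_i|^2\le C_0L_2(i)\qquad(i>N). \tag{7}
$$

To prove that a radius is attainable, take $N=T_0^{1/4}$. It then suffices to bound the probabilities of failure on $G_N$, over the windows with $n\ge T_0/2$, by the tail of a convergent series.

For fixed $\varepsilon>0$, put
$$
E_n(x)=G_N\cap\{tD_t^2\ge4(1+\varepsilon)x\text{ for some }t\in(n,2n]\}.
$$

**Lemma 3.2.** Let $\sigma>0$ and fix $\varepsilon,\gamma,c>0$. Suppose that $n$ is large, $\max\{N,\sqrt n\}\le m\le n^{1-\gamma}$ and $x\ge cL_3(n)$. Then every time $t$ witnessing $E_n(x)$ has $M_t\ge x$, and
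$$
\mathbb P(E_n(x)\mid\mathcal F_m)\le\exp\Big(1-\frac{2x}{(1+\varepsilon)\sigma^2}\Big).
$$

*Proof.* On $G_N$ we have $p_m\Phi_m\le C_0n^{-\gamma\beta_{2n}}L_2(n)\to0$. Also $\beta_n\to0$ and $1/\beta_{2n}=o(x)$. So (3) and (5) give the first claim.

For $m<i\le2n$, (7) shows that $|w_i|\to0$ uniformly. Thus $\nu(w_i)\le\sigma^2+o(1)$, while $b_i\le1+o(1)$. With $\kappa=2/((1+\varepsilon)\sigma^2)$, no round is exceptional on $G_N$. Apply (6). ∎

**Theorem 3.3 (General upper bound).** If $\sigma>0$, the strategy attains $(1+\varepsilon)\sigma\sqrt{2L_2(T)/T}$ for every $\varepsilon>0$. If $\sigma=0$, it attains $3B/\sqrt T$.

*Proof.* Take $m=\lceil\sqrt n\rceil$. If $\sigma>0$, use Lemma 3.2 with $x=\frac12(1+\varepsilon)^2\sigma^2L_2(n)$. The resulting bounds $e(\log n)^{-1-\varepsilon}$ are summable over windows. Outside these events, on $G_N$, we have $tD_t^2\le2(1+\varepsilon)^3\sigma^2L_2(t)$. Since $\varepsilon$ is arbitrary, the first claim follows.

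If $\sigma=0$, the Puiseux expansion gives $\sup_u\nu(\delta u)\le\delta^\eta$ for some $\eta>0$ and all small $\delta$. Take $\kappa=\log n$. By (7), for large $n$ no round is exceptional on $G_N$. There (5) reads $\Phi_t\le B^2+2M_t+o(1)$. So $\Phi_t>2B^2$ forces $M_t\ge B^2/4$. By (6) this has probability at most $en^{-B^2/4}$, which is summable over windows. Now use (3). ∎

### 3.3 Rounded targets

Call $S$ *rounded* if $S=S_0+\rho\mathbb B$, where $S_0$ is compact and convex, $\rho>0$, and $\mathbb B$ is the unit ball. The next lemma says that the average can lie outside such a target only if the strategy's direction has barely moved.

**Lemma 3.4 (Frozen directions).** If $S$ is rounded and $D_t>0$, then some unit vector $u$ satisfies
$$
\sum_{i\le t}|u_i-u|^2\le 2|Z_t|/\rho.
$$

*Proof.* Choose $u$ with $tD_t=\langle u,X_t\rangle-th(u)$. Since $s_i\in S_0+\rho u_i$, we have $h(u)-\langle u,s_i\rangle\ge\frac\rho2|u-u_i|^2$. Therefore
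$$
0<tD_t=\langle u,Z_t\rangle-\sum_{i\le t}\big(h(u)-\langle u,s_i\rangle\big)\le|Z_t|-\frac\rho2\sum_{i\le t}|u-u_i|^2.\qquad∎
$$

We also need a quantitative form of the definition of $\tau$, proved in Appendix A.1. There is $\eta\in(0,1/4)$ such that, for all small $\delta$,
$$
\min\{\nu(\delta u),\nu(\delta u'/R)\}\le\tau^2+R^{-\eta}
\quad\text{if}\quad \eta^{-1}\le R\le\delta^{-\eta}\ \text{ and }\ |u-u'|\le\delta^{1/2-\eta}. \tag{8}
$$

**Theorem 3.5 (Upper bound for rounded targets).** If $S$ is rounded and $\sigma>0$, then for every $\varepsilon>0$ the strategy attains
$$
(1+\varepsilon)\sqrt{\frac{2\big(\tau^2L_2(T)+\sigma^2L_3(T)\big)}T}.
$$

*Proof.* Put $\gamma=\eta/8$. For large $k$, let $T=\exp((1+\gamma)^k)$, and let epoch $k$ consist of the windows with $T\le n<T^{1+\gamma}$. Set
$$
\ell=L_2(T)=k\log(1+\gamma),\qquad H=(\log\ell)^2,\qquad m=\lfloor T^{1-\gamma}\rfloor,
$$
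$$
x=\tfrac12(1+\varepsilon)^2(\tau^2\ell+\sigma^2\log\ell).
$$
Lemma 3.2 applies to every window in the epoch. It suffices to prove that
$$
\sum_{n\text{ in epoch }k}\mathbb P(E_n(x))=O\big(H\ell^{-1-\varepsilon}+e^{-\varepsilon\ell}\big), \tag{9}
$$
because the right side is summable in $k$ and $\varepsilon$ is arbitrary.

*Step 1: the direction is known at time $m$.* Put $u^*=m^{-1}\sum_{i\le m}u_i$. Call a unit vector *near* if its distance from $u^*$ is less than $T^{-1/4+3\gamma}$.

Suppose $t$ witnesses $E_n(x)$, and take $u$ from Lemma 3.4. By convexity, $|u-u^*|^2\le m^{-1}\sum_{i\le m}|u_i-u|^2$. On $G_N$ we have $|Z_t|\le T^{(1+\gamma)/2}\ell$. Hence, for large $k$,
$$
\sum_{i\le t}|u_i-u^*|^2\le2\Big(1+\frac tm\Big)\sum_{i\le t}|u_i-u|^2\le T^{1/2+3\gamma}.
$$
So $u_i$ is near in all but at most $T^{1-3\gamma}$ of the rounds $i\le t$.

*Step 2: few windows are dangerous.* Let
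$$
\mathcal D=\big\{\delta\in[T^{-1/2-\gamma},T^{-1/2+\gamma}]:\ \nu(\delta u)>\tau^2+1/\ell\text{ for some near }u\big\}.
$$
Suppose $\delta'\le\delta$ both lie in $\mathcal D$. Then $\delta/\delta'\le T^{2\gamma}\le\delta^{-\eta}$, and any two near vectors are within $2T^{-1/4+3\gamma}\le\delta^{1/2-\eta}$ of each other. Thus (8) forces $\delta/\delta'\le\ell^{1/\eta}$.

Call $n$ *dangerous* if $i\delta^2\in[\ell^{-3},\ell^2]$ for some $\delta\in\mathcal D$ and some $i\in[ne^{-H},2n]$. This event is $\mathcal F_m$-measurable, since it says that $u^*$ lies in a fixed open set.

The dangerous values of $\log n$ lie in an interval of length $H+O(\log\ell)$. So there are $O(H)$ dangerous windows. By Lemma 3.2, each has conditional failure probability at most $e\ell^{-1-\varepsilon}$. This gives the first term of (9).

*Step 3: the other windows.* Let $n$ be non-dangerous, let $t$ witness $E_n(x)$, and take
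$$
\kappa=\frac2{(1+\varepsilon)(\tau^2+1/\ell)}\le2\ell.
$$
By (7), $i|w_i|^2\le\ell^2$ for $m<i\le t$. Each such round falls into one of four cases.

- If $i<ne^{-H}$, then $\kappa b_i\le4\ell e^{-H\beta_{2n}}\to0$, because $H\beta_{2n}\sim\frac12(\log\ell)^{3/2}$. The round is not exceptional.
- The rounds with $i\ge ne^{-H}$ and $i|w_i|^2<\ell^{-3}$ contribute $O(H\ell^{-3})$ to $V_t$.
- By Step 1, the rounds in which $u_i$ is not near contribute at most $T^{1-3\gamma}\ell^2/T^{1-\gamma}$ to $V_t$.
- In any remaining round, $|w_i|\in[T^{-1/2-\gamma},T^{-1/2+\gamma}]$. Since $n$ is not dangerous, $|w_i|\notin\mathcal D$, and so $\nu(w_i)\le\tau^2+1/\ell$. Also $b_i\le1+o(1)$ and $\kappa|w_i|\to0$. The round is not exceptional.

Thus $\kappa^2V_t\to0$. Lemma 3.2 gives $M_t\ge x$, so (6) bounds the conditional failure probability by $e^{1-\kappa x}$. Once $\sigma^2\log\ell\ge1$, we have $\kappa x\ge(1+\varepsilon)\ell$. The epoch contains $O(e^\ell)$ windows, which gives the second term of (9). ∎

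## 4. From Repeated Attacks to a Lower Bound

Nature's $k$th attack will succeed with probability of order at least $1/k$. The difficulty is that earlier attacks may leave the average deep inside the target, as seen from the next direction. We measure this depth by
$$
\psi_u(s)=h(u)-\langle u,s\rangle\ge0\qquad(s\in S).
$$

**Lemma 4.1 (Repeated attacks).** Let $v>v'>0$. Suppose that, for a constant $C$ and all large $k$, there are $\delta_k>0$ and unit vectors $e_k$ with $\nu(\delta_ke_k)>v$, $\delta_{k+1}\le\delta_k/k$, and
$$
\psi_{e_{k+1}}(s)\le2\psi_{e_k}(s)+\frac{C\delta_k^2}{k\,\delta_{k+1}}\qquad(s\in S). \tag{10}
$$
Then Nature has a strategy and increasing stopping times $t_k=O(\delta_k^{-2}\log k)$ such that, against every controller, almost surely
$$
t_kD_{t_k}^2>2v'\log k\quad\text{for infinitely many }k.
$$

*Proof.* Choose $\varepsilon\in(0,1/4)$ with $v(1-\varepsilon)^2/(1+\varepsilon)>v'$. Put $\kappa=2(1+\varepsilon)/v$ and $x_k=(\log k)/\kappa$. Begin at an index so large that, from then on, the hypotheses hold, $\delta_k\le B$, and $e^{2\kappa B\delta_k}\le1+\varepsilon$.

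*The attacks.* Attack $k$ starts after time $t_{k-1}$, which is zero for the first attack. Nature repeats the mixed action from Lemma 2.1(c) for $w=\delta_ke_k$. Let $Y_n$ be the sum of $g_w$ over the first $n$ rounds of the attack. She stops as soon as
$$
Y_n+\varepsilon\delta_k^2n\ge x_k\quad\text{or}\quad Y_n\le-1/\kappa.
$$
The attack is a *success* if the first inequality holds. Let $t_k$ be the time at which it ends.

The attack lasts at most $1+(x_k+1/\kappa)/(\varepsilon\delta_k^2)$ rounds. Summing over attacks gives $t_k=O(\delta_k^{-2}\log k)$. When it stops,
$$
-1/\kappa-2B\delta_k\le Y_n\le x_k+2B\delta_k.
$$
The process $e^{\kappa Y_n}$ is a submartingale, so optional stopping gives
$$
1\le e^{-1}+(1+\varepsilon)k\,\mathbb P(\text{success}\mid\mathcal F_{t_{k-1}}).
$$
The conditional probability of success is therefore at least $1/(2k)$. By Lévy's conditional Borel–Cantelli lemma, infinitely many attacks succeed almost surely.

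*The inherited deficit.* Consider a path with infinitely many successes. If $t_kD_{t_k}^2/\log k$ is unbounded on it, we are done. Otherwise $t_kD_{t_k}=O(\log k/\delta_k)$, where constants may now depend on the path. Define
$$
\Delta_k=\big(t_{k-1}h(e_k)-\langle e_k,X_{t_{k-1}}\rangle\big)_+.
$$
At the end of attack $k$, with $n=t_k-t_{k-1}$,
$$
\langle e_k,X_{t_k}\rangle-t_kh(e_k)\ge-\Delta_k+Y_n/\delta_k+\delta_kn. \tag{11}
$$
Let $s$ be the projection of $\bar r_{t_k}$ onto $S$. By (11),
$$
t_k\psi_{e_k}(s)\le\Delta_k+O(1/\delta_k)+t_kD_{t_k}.
$$
Also $\Delta_{k+1}\le t_k\psi_{e_{k+1}}(s)+t_kD_{t_k}$. Combining these bounds with (10) and the bound on $t_k$ gives
$$
\delta_{k+1}\Delta_{k+1}\le\frac2k\,\delta_k\Delta_k+O\Big(\frac{\log k}k\Big).
$$
Thus $\delta_k\Delta_k\to0$. We also have $\delta_k^2t_{k-1}\to0$.

*A successful attack.* At every sufficiently late success, (11) yields
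$$
t_kD_{t_k}\ge\frac{x_k-o(1)}{\delta_k}+(1-\varepsilon)\delta_kt_k\ge2(1-\varepsilon)\sqrt{x_kt_k}.
$$
Hence $t_kD_{t_k}^2\ge4(1-\varepsilon)^2x_k>2v'\log k$. ∎

**Theorem 4.2 (General lower bound).** If $\sigma>0$, then $(1-\varepsilon)\sigma\sqrt{2L_3(T)/T}$ is breakable for every $\varepsilon\in(0,1)$.

*Proof.* Fix $0<v<\sigma^2$. Take $\delta_k=\exp(-3^k)$, and for large $k$ take any $e_k$ with $\nu(\delta_ke_k)>v$. Since $\delta_k^2/(k\delta_{k+1})\to\infty$ and $\psi$ is bounded, (10) holds. Finally $L_3(t_k)\le\log k+O(1)$. Apply Lemma 4.1 with $v'$ close to $\sigma^2$. ∎

Together with Theorem 3.3, this gives a gap. No game in our class has a sharp radius whose order lies strictly between $T^{-1/2}$ and $\sqrt{L_3(T)/T}$.

## 5. Sharp Specializations

### 5.1 Polytopes and passive tests

**Theorem 5.1 (Iterated logarithm).** Let $\sigma>0$. If $S$ is a polytope or the game is passive, then $\sigma\sqrt{2L_2(T)/T}$ is sharp.

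*Proof.* Attainability is Theorem 3.3. For the lower bound, fix $0<v<\sigma^2$ and take $\delta_k=1/k!$. The times in Lemma 4.1 then satisfy $L_2(t_k)\le(1+o(1))\log k$. So it suffices to find directions $e_k$ satisfying its hypotheses.

Suppose $S$ is a polytope. Select a semialgebraic curve of unit vectors $e(\delta)$ with $\nu(\delta e(\delta))>v$ for small $\delta$. Eventually this curve stays in the normal cone at one vertex $z$. By Carathéodory's theorem, it eventually stays in the cone generated by fixed linearly independent vectors $n_1,\dots,n_p$ of that normal cone.

Write $e(\delta)=\sum_lc_l(\delta)n_l$. Each $c_l$ is nonnegative, bounded and semialgebraic. It therefore has a positive limit or tends monotonically to zero. In either case $c_l(\delta')\le2c_l(\delta)$ for all small $\delta'\le\delta$. Every term of
$$
\psi_{e(\delta)}(s)=\sum_lc_l(\delta)\langle n_l,z-s\rangle
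$$
is nonnegative, so $e_k=e(\delta_k)$ satisfies (10) with $C=0$.

Suppose instead that the game is passive. Then $\mathbb E_jq_u\le0$ for all $j$ and $u$, and
$$
\nu(\delta u)=\max_j\frac{\delta\,\mathbb E_j(q_u-\delta)^2}{\delta-\mathbb E_jq_u}.
$$
Take a sequence along which $\delta\to0$ and this expression tends to $\sigma^2$. Pass to a subsequence with a fixed maximizing $j$ and directions converging to some $e$. Since $\sigma>0$, we must have $\mathbb E_jq_e=0$ and $\mathbb E_jq_e^2\ge\sigma^2$. Thus $\nu(\delta e)\ge\sigma^2$ for every $\delta$, and we take $e_k=e$. ∎

In a controlled game, the order of the limit and the supremum in the definition of $\sigma$ matters. Let $|J|=1$ and $S=\{0\}\subset\mathbb R^2$. Let one action pay $(1,0)$ and the other pay $(-1,\pm1)$ with a fair sign. Write $u=(u',u'')$ in coordinates. If $u'\le\delta$, the first action gives $\nu(\delta u)=O(\delta)$. If $u'>\delta$, then
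$$
\nu(\delta u)=\frac{\delta\,(u'')^2}{\delta+u'}+O(\delta).
$$
So $\nu(\delta u)\to0$ in every fixed direction, and yet $\sigma^2=1/2$.

### 5.2 The disc

**Theorem 5.2 (Sharp radius for a disc).** If $S$ is a disc in $\mathbb R^2$ and $\sigma>0$, then
$$
\sqrt{2\big(\tau^2L_2(T)+\sigma^2L_3(T)\big)/T}
$$
is sharp.

*Proof.* Attainability is Theorem 3.5. If $\tau=0$, the lower bound is Theorem 4.2.

Suppose $\tau>0$. Fix $0<v<\tau^2$ and put $U_\delta=\{u:\nu(\delta u)>v\}$. Appendix A.2 gives $C>0$ and $\gamma\in(0,1)$ such that, for every small $\delta_0$, some unit vector $u_0$ satisfies
$$
\operatorname{dist}(u_0,U_\delta)\le C\sqrt\delta\qquad\text{for all }\delta\in[\delta_0^{1+\gamma},\delta_0]. \tag{12}
$$

Let $n_1<n_2<\cdots$ enumerate the integers in the blocks $[10^p,(1+\gamma/2)10^p]$, $p\ge1$. Then $k\le n_k=O(k)$. Put $\delta_k=1/n_k!$, so that $\delta_{k+1}\le\delta_k/k$. By Stirling's formula, the values $\delta_k$ in each late block lie in a single interval of the form in (12). We can therefore choose $e_k\in U_{\delta_k}$ with $|e_{k+1}-e_k|^2=O(\delta_k)$ within each block.

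If the disc has center $z$ and radius $\rho$, then
$$
2\rho\,\psi_u(s)=|\rho u-(s-z)|^2+\rho^2-|s-z|^2.
$$
Consequently $\psi_{u'}\le2\psi_u+\rho|u-u'|^2$ on $S$. This proves (10) within blocks, because $\delta_k^2/(k\delta_{k+1})\ge\delta_k$.

Between blocks, $n_{k+1}\ge3n_k$, so $\delta_k^2/(k\delta_{k+1})\ge n_k!/k\ge1$. Thus (10) holds there too. Since $L_2(t_k)\le(1+o(1))\log k$, Lemma 4.1 finishes the proof. ∎

### 5.3 A law of the triple logarithm

Let $S$ be the closed unit disc. The controller chooses an instrument, *quiet* or *noisy*, together with a bit. Nature chooses one bit for each instrument. The payoff depends on the controller's bit and on Nature's bit for the chosen instrument, as follows. Here $\xi$ is an independent fair sign.

| Instrument | Both bits $0$ | Bits differ | Both bits $1$ |
|---|---|---|---|
| quiet | $(0,\,1)$ | $(1,\,1)$ | $(4,\,-1)$ |
| noisy | $(0,\,1+\xi)$ | $(1,\,1+\xi)$ | $(0,\,-1+\xi)$ |

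Near the top of the disc, the quiet instrument is slightly biased outward and the noisy one slightly inward.

**Theorem 5.3 (Triple logarithm).** This $4\times4$ game satisfies Blackwell's condition, with $\sigma^2=1/2$ and $\tau=0$. Its sharp radius is
$$
\sqrt{\frac{\log\log\log T}T}.
$$

*Proof.* Write $u=(\sin\phi,\cos\phi)$. Let $\mu_{\rm q}$ and $\mu_{\rm n}$ be the values of $q_u$ in the quiet and noisy $2\times2$ subgames. Nature can randomize her two bits independently, so for every function of the payoff the value of the full game is the smaller of the two subgame values. In particular $\nu=\min\{\nu_{\rm q},\nu_{\rm n}\}$, where the subgame quantities are defined by (1) and may be infinite.

*Blackwell's condition.* Suppose Nature's noisy bit equals $1$ with probability $y$. If the controller uses the noisy instrument with the same probability, the mean payoff is $(2y(1-y),\,1-2y^2)$. Its squared norm is $1-8y^3(1-y)\le1$. Thus $\mu_{\rm n}\le0$, with strict inequality unless $u=(0,\pm1)$. For $u=(0,-1)$, playing bit $0$ gives $\mu_{\rm n}\le-2$.

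*Harmless directions.* By continuity, $\mu_{\rm n}$ is uniformly negative outside any neighborhood of $(0,1)$. Hence $\nu(\delta u)=O(\delta)$ there. If $\sin\phi\le0$, the quiet instrument with bit $0$ makes $q_u\le0$ surely, and again $\nu(\delta u)=O(\delta)$.

*Small positive angles.* The matrix of means of $\langle u,r\rangle-\cos\phi$ is
$$
\begin{pmatrix}0&\sin\phi\\ \sin\phi&\lambda\sin\phi-2\cos\phi\end{pmatrix},
$$
with $\lambda=4$ for the quiet instrument and $\lambda=0$ for the noisy one. Its value is
$$
\frac{\sin^2\phi}{2\cos\phi+(2-\lambda)\sin\phi},
$$
and the optimal strategy plays bit $1$ with probability $O(\phi)$. Subtracting $1-\cos\phi$ gives
$$
\mu_{\rm q}=\tfrac12\phi^3+O(\phi^4),\qquad \mu_{\rm n}=-\tfrac12\phi^3+O(\phi^4).
$$

Under these optimal strategies, against either column, $\mathbb E(q_u-\delta)^2$ is $O(\phi+\delta^2)$ for the quiet instrument and $1+O(\phi+\delta^2)$ for the noisy one. For the noisy instrument it is at least $\cos^2\phi$ under every pair of actions. By (1), $\nu(\delta u)\le v$ means
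$$
\operatorname{val}\big[\delta(q_u-\delta)^2+v(q_u-\delta)\big]\le0.
$$
It follows that
$$
\nu_{\rm n}(\delta u)=\frac{1+O(\phi+\delta^2)}{1+|\mu_{\rm n}|/\delta},\qquad
\nu_{\rm q}(\delta u)=
\begin{cases}
O\Big(\dfrac{\phi+\delta^2}{1-\mu_{\rm q}/\delta}\Big),&\mu_{\rm q}<\delta,\\[2mm]
\infty,&\mu_{\rm q}>\delta.
\end{cases} \tag{13}
$$

*The two constants.* Consider any sequence with $\delta\to0$ and $\nu(\delta u)\ge v>0$. The preceding cases show that $\phi\to0$ through positive values, and that
$$
1-o(1)\le\frac{\phi^3}{2\delta}\le\frac1v+o(1). \tag{14}
$$
The lower bound in (14), inserted into (13), gives $\nu(\delta u)\le\frac12+o(1)$. Conversely, $\phi^3=2(1+\varepsilon)\delta$ gives $\nu(\delta u)\to1/(2+\varepsilon)$. Hence $\sigma^2=1/2$.

Now fix $R$ and $K$. Suppose along the sequence that also $\nu(\delta u'/R)\ge v$, where $|u-u'|^2\le K\delta$. Since $\phi$ has order $\delta^{1/3}$, the angle $\phi'$ of $u'$ satisfies $\phi'\sim\phi$. Applying (14) at both scales gives $R\le1/v$. Hence $\tau=0$, and Theorem 5.2 applies. ∎

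## 6. Two Lines of Earlier Work

The first line concerns rates of approachability. Fabian and Hannan [7] proved almost sure rates of order $\sqrt{(\log T)^{1+\varepsilon}/T}$. Perchet [11] gives exponential tail bounds for convex targets. Mannor and Perchet [10] distinguish games with rate $1/T$ from games with rate $1/\sqrt T$. Shimkin [14] introduced the support-function reduction that Zhao [17] combines with betting. These results do not determine the almost sure constant or the logarithmic factor of a given game. Our lower bounds hold for all controllers, so they also cover the null-safe protocol of [17].

The update of $Z_t$ is not new. It is a virtual queue with auxiliary variables in the sense of Neely [6]. It is also closely related to the steering vector of Bernstein and Shimkin [3] and to the constant-step gradient method of Lee, Haghtalab, Jordan and Tibshirani [9]. Inequality (2) is a Bernstein condition, whose connection with exponential moments is standard [16]. What we add is the response $x(w)$, which trades drift against variance, and the use of Lemma 3.4 to count Nature's attempts.

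The second line concerns iterated logarithms for martingales [15] and their time-uniform versions [1, 8]. Our union bounds over windows follow the stitching method of that literature. Attacks at sparse scales are the classical route to the lower half of the law, and game-theoretic versions appear in [12, 13]. Balsubramani [2] treats the iterated logarithm as the minimax boundary of a game in which the learner allocates bets but does not control the observations. There, as in the classical integral test, $\log\log\log T$ is a second-order correction. In Theorem 5.3 it is the leading term.

## 7. Conclusion

Two quantities govern the anytime radius of a stochastic Blackwell game: the variance that the controller cannot avoid, and the number of times Nature can exploit it. The first is $\sigma^2$. The second depends on the geometry of the target. Polytopes and passive tests give Nature enough attempts for an exact law of the iterated logarithm. A disc can leave her so few that only a triple logarithm remains.

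The results are asymptotic, and we have not optimized the starting time $T_0(\alpha)$. For curved targets other than the disc, Theorems 3.3, 3.5 and 4.2 bound the radius but do not always determine it.

**Disclosure.** An AI system produced this paper. It has not been independently refereed.

## Appendix A. Auxiliary Derivations

### A.1 Proof of (8)

The function $R\mapsto\lim_K\lim_\delta F(\delta,K,R)$ is bounded and semialgebraic, and it tends to $\tau^2$. For some rational $a>0$, it is therefore strictly below $\tau^2+R^{-a}$ for all large $R$. So the semialgebraic set
$$
E=\{(z,K,R):\ F(1/z,K,R)<\tau^2+R^{-a}\}
$$
contains $(z,K,R)$ whenever $R$ is large, $K$ is large depending on $R$, and $z$ is large depending on both.

Describe $E$ by the signs of finitely many polynomials. For large $Q\ge3$, consider the region
$$
R\ge Q,\qquad K\ge R^Q,\qquad z\ge K^Q.
$$
There each polynomial has the sign of its leading coefficient in the lexicographic order $z,K,R$, since the leading monomial dominates all the others. Membership in $E$ is thus constant on the region. The region meets $E$, so it is contained in $E$.

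Take $z=1/\delta$ and $K=\delta^{-1/Q}$. We obtain the bound $\tau^2+R^{-a}$ whenever $Q\le R\le\delta^{-1/Q^2}$ and $|u-u'|^2\le\delta^{1-1/Q}$. This implies (8) with $\eta=\min\{a,Q^{-2}\}$. ∎

### A.2 Proof of (12)

By cell decomposition, for small $\delta$ the set $U_\delta$ is a finite union of pieces. Each piece is a point or an arc, and its endpoints are continuous semialgebraic functions of $\delta$. The endpoints converge as $\delta\to0$, and their angles have Puiseux expansions.

If a piece contains a fixed point for all small $\delta$, use that point as $u_0$. If an endpoint stays within $O(\sqrt\delta)$ of its limit, use that limit.

Otherwise each piece shrinks to a point and lies on one side of it. Its endpoints are at distances of orders $\delta^a$ and $\delta^{a'}$ from that point, where $0<a\le a'<1/2$.

Suppose $a<a'$ for some piece. Choose $b\in(a,a')$ and $\gamma\in(0,1)$ with $(1+\gamma)a<b$. Take $u_0$ on the same side as the piece, at distance $\delta_0^b$ from its limit point. For small $\delta_0$, this vector belongs to $U_\delta$ for every $\delta\in[\delta_0^{1+\gamma},\delta_0]$. So (12) holds.

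It remains to exclude the case in which $a=a'$ for every piece. Since $v<\tau^2$, for every large $R$ there is $K$ with the following property: for all small $\delta$, some $u\in U_\delta$ and $u'\in U_{\delta/R}$ satisfy $|u-u'|\le\sqrt{K\delta}$. Along a sequence $\delta\to0$ we may fix the two pieces containing them.

These pieces must have the same limit point. Let their exponents be $a,b<1/2$. Since $|u-u'|=o(\delta^a)$, the distances of $u$ and $u'$ from the limit point have ratio tending to one. Hence $\delta^a\asymp(\delta/R)^b$, with constants independent of $R$ and $K$. This forces $a=b$ and bounds $R$, contradicting the fact that $R$ can be arbitrarily large. ∎
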